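\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Number of Frequencies Needed for Exact Eigenvalue Scaling of Dirichlet Kernel Matrices in the Single Cluster Limit}
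\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ nodes in $\RR^d$ contract to a point with their shape held fixed, the eigenvalues of a smooth kernel matrix decay at least at rates prescribed by the shape. We ask how many frequencies a Dirichlet kernel needs in order to have exactly these rates for every shape, with constants that may depend on the shape. A criterion stated by Diab and Batenkov would imply that $n+O(n^{1-1/d})$ frequencies suffice. We show that for $d\ge2$ no choice of frequencies achieves this. For fixed $d\ge 2$ and $n\to\infty$, the smallest size of a symmetric sampling set with this property is
\[
n+\frac{2\gamma_d+o(1)}{(d-1)!}\,(d!\,n)^{1-\frac1{2d}},\qquad \gamma_2=\frac23,\quad \gamma_d=1\ \ (d\ge3).
\]
Without symmetry, $2\gamma_d$ is replaced by $\sqrt2\,\gamma_d$. These asymptotics are attained by generic frequencies, which may be taken to be integer vectors.
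\end{abstract}

\noindent\textbf{\textit{MSC---}} 15A18, 41A05, 41A63, 65T40, 14N07

\section{Introduction}

\textbf{Sampling sets in super-resolution.} Suppose that a measure supported on $\cX=\{x_1,\dots,x_n\}\subset\RR^d$ is observed through its Fourier transform on a finite set $\cS\subset\RR^d$. The sensitivity of its amplitudes to noise is described by the singular values of $[e^{\imath\langle\omega,x\rangle}]_{\omega\in\cS,\,x\in\cX}$. A cluster of nearly colliding nodes is modelled by $\epsilon\cX$ with $\epsilon\to0$. The squared singular values are then the eigenvalues of the Dirichlet kernel matrix
\begin{equation}\label{eq:D}
D_\epsilon(\cX,\cS)=\Big[\sum_{\omega\in\cS}e^{\imath\epsilon\langle\omega,x-x'\rangle}\Big]_{x,x'\in\cX}.
\end{equation}
The frequencies are chosen before the nodes are known, so one wants a single small set $\cS$ that gives the best possible eigenvalue orders for every shape $\cX$. On the line, any $n$ distinct frequencies do so. We study the question for $d\ge2$.

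\textbf{The flat limit and exact scaling.} The orders of the eigenvalues as $\epsilon\to0$ were found by Wathen and Zhu \cite{WZ} for radial kernels, and by Barthelm\'e and Usevich \cite{BU} for smooth kernels on unisolvent nodes. Diab and Batenkov \cite[Theorem 3.1]{DB} treated arbitrary nodes; see also \cite{UB}.\footnote{We use the numbering of the revised version of \cite{DB}. Its Theorem 3.1 and Lemmas 4.2 and 4.5 are Theorem 1 and Lemmas 2 and 3 of the first arXiv version.} They showed that the eigenvalues fall into groups of sizes $t_0,t_1,\dots$, the $k$-th group being $O(\epsilon^{2k})$. The numbers $t_k$ are the rank increments of the polynomial Vandermonde matrices of $\cX$. The scaling is called \emph{exact} when all these orders are attained. Estimates for clustered nodes when the frequencies fill a large cube or ball appear in \cite{KN,Li,DB,DB2}.

For a general symmetric $\cS$, Lemmas 4.2 and 4.5 of \cite{DB} assert that the scaling is exact as soon as a polynomial Vandermonde matrix of $\cS$ has rank at least $n$. It would follow that one set of $n+O(n^{1-1/d})$ frequencies serves all shapes. This is the aim stated in Remark 4 of the first version of \cite{DB}. The rank condition is in fact insufficient (Remark~\ref{rem:counter}), which leaves open whether a better choice of frequencies could reach that aim.

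The closest results concern spaces that interpolate at every set of $n$ nodes. Sauer \cite{Sauer} identified the hyperbolic cross, which has $\asymp n\log^{d-1}n$ elements, as the minimal degree reducing monomial choice. Generic projections give interpolation spaces of dimension $(d+1)(n-1)$, and of dimension $2n-1$ in the plane \cite{BJJM}. In that problem about $2n$ real functions are necessary \cite{CH}. This topological bound does not apply to exact scaling, where the shape is fixed before $\epsilon\to0$. For exact scaling we know of no earlier lower bound beyond the trivial $\#\cS\ge n$.

\textbf{Contributions.} Theorem~\ref{thm:main} determines the minimal number of frequencies to second order, including the constant, for each fixed $d\ge2$ as $n\to\infty$. For symmetric sampling sets it gives
\[
n+\big(\tfrac43+o(1)\big)(2n)^{3/4}\quad\text{in }\RR^2,\qquad\qquad n+(1+o(1))(6n)^{5/6}\quad\text{in }\RR^3 .
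\]
Thus the oversampling ratio can tend to one, but the size sought in \cite{DB} is out of reach for every choice of frequencies. The bound for nonsymmetric sets also holds for arbitrary smooth real features (Corollary~\ref{cor:kernels}). As in \cite{DB}, the eigenvalue estimates depend on the shape. With so few frequencies this is unavoidable (Remark~\ref{rem:nonuniform}).

The scaling fails to be exact precisely when a nonzero polynomial in the least space of $\cX$, in the sense of de Boor and Ron \cite{dBR}, vanishes on $\cS$. (Least spaces were used in super-resolution by Poon and Peyr\'e \cite{PP}.) For the lower bound we show that \emph{every} polynomial of large degree $m$ lies in the least space of considerably fewer than $\binom{m+d}{d}$ real nodes. For the upper bound we estimate the dimension of the union of the least spaces of all $n$-point sets.

A heuristic count explains the exponent. Placing the component of degree $k$ in the least space imposes $\big(\binom{k+d}{d}-n\big)_+$ conditions on the $dn$ coordinates of the nodes. Summed over $k\le m$, the conditions balance the unknowns when $\binom{m+d}{d}-n\approx\sqrt2\,m^{d-1/2}/(d-1)!$. Our results show that this count is asymptotically correct for $d\ge3$, and too large by a factor $3/2$ in the plane.

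\textbf{Organization of the paper.} Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:main} states the main theorem and gives the correct criterion for exact scaling. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:other} concerns other kernels and uniformity, and two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $R=\RR[x_1,\dots,x_d]$. Let $\cP_k\subset R$ consist of the polynomials of degree at most $k$, and $\cH_k$ of the forms of degree $k$. Both spaces are zero for $k<0$. For $k\ge0$ their dimensions are
\[
p_k=\binom{k+d}{d},\qquad h_k=\binom{k+d-1}{d-1}.
\]
We write $[L]=\{0,\dots,L-1\}$, which is empty for $L\le0$, and $a_+=\max(a,0)$. \emph{Generic} means outside a proper algebraic subset. In asymptotic statements $d$ is fixed. We use the standard facts on semialgebraic sets and their dimension \cite{BCR}.

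For a set $\cX=\{x_1,\dots,x_n\}$ of distinct nodes, put
\[
V_{\le k}=[x_i^\alpha]_{1\le i\le n}^{|\alpha|\le k},\qquad t_k=\rank V_{\le k}-\rank V_{\le k-1},
\]
where $V_{\le-1}$ has no columns. Then $t_0=1$, $t_k=0$ for $k\ge n$, and $\sum_kt_k=n$.

\begin{definition}\label{def:exact}
A positive semidefinite kernel $\cK$ is \emph{exact for $\cX$} if, for all small $\epsilon>0$, the eigenvalues of $[\cK(\epsilon x,\epsilon x')]_{x,x'\in\cX}$ are comparable to the list in which $\epsilon^{2k}$ occurs $t_k$ times. The constants may depend on $\cK$ and $\cX$. A finite set $\cS\subset\RR^d$ is \emph{$n$-universal} if its Dirichlet kernel \eqref{eq:D} is exact for every set of $n$ distinct nodes in $\RR^d$.
\end{definition}

The eigenvalues of \eqref{eq:D} are analytic in $\epsilon$ by Rellich's theorem. Hence this definition agrees with that of \cite{DB}, which asks that they have the form $\epsilon^{2k}(\tilde\lambda+O(\epsilon))$ with $\tilde\lambda\ne0$.

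\begin{definition}[Least space, \cite{dBR}]\label{def:least}
Let $\Pi_k(\cX)$ be the space of all forms
\begin{equation}\label{eq:least}
\pi(\omega)=\frac1{k!}\sum_{i=1}^nc_i\langle x_i,\omega\rangle^k=\sum_{|\alpha|=k}\Big(\sum_{i=1}^nc_ix_i^\alpha\Big)\frac{\omega^\alpha}{\alpha!},\qquad c\in\ker V_{\le k-1}^T .
\end{equation}
The \emph{least space} of $\cX$ is $\Pi(\cX)=\bigoplus_k\Pi_k(\cX)$.
\end{definition}

The form \eqref{eq:least} vanishes exactly when $c\in\ker V_{\le k}^T$. So $\dim\Pi_k(\cX)=t_k$ and $\dim\Pi(\cX)=n$. Extending $c$ by zeros shows that $\Pi(\cX)$ grows with $\cX$. Multiplying each $c_i$ by a coordinate of $x_i$ shows that $\Pi(\cX)$ is closed under differentiation, and hence under translation.

\section{Sampling sets with exact scaling}\label{sec:main}

Let $s_1(n,d)$ be the least size of an $n$-universal set in $\RR^d$. Let $s_2(n,d)$ be the least size of an $n$-universal set with $\cS=-\cS$, which is the setting of \cite{DB}. For $q\in\{1,2\}$ put
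\[
C_{d,q}=\frac{\gamma_d\sqrt{2q}}{(d-1)!},\qquad \gamma_2=\frac23,\qquad\gamma_d=1\quad(d\ge3).
\]

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $q\in\{1,2\}$. As $n\to\infty$,
\begin{equation}\label{eq:main}
s_q(n,d)=n+\big(C_{d,q}+o(1)\big)\,(d!\,n)^{1-\frac1{2d}} .
\end{equation}
Moreover, there are integers $u=u(n)$, with $qu$ of the form \eqref{eq:main}, such that for generic $(\omega_1,\dots,\omega_u)\in(\RR^d)^u$ the set $\{\omega_i\}$ (if $q=1$) or $\{\pm\omega_i\}$ (if $q=2$) is $n$-universal. In particular, \eqref{eq:main} remains true if we require $\cS\subset\ZZ^d$.
\end{theorem}

\subsection{A necessary and sufficient condition}

The next lemma is the determinant criterion of \cite[Corollary 3.5]{DB}, expressed through the least space.

\begin{lemma}\label{lem:criterion}
Let $\cK(x,y)=\sum_{l=1}^s\varphi_l(x)\overline{\varphi_l(y)}$, with each $\varphi_l$ smooth near $0$. Then $\cK$ is exact for $\cX$ if and only if the map $\pi\mapsto\big(\pi(\partial)\varphi_l(0)\big)_{l}$ is injective on $\Pi(\cX)\otimes\CC$. In particular, the Dirichlet kernel of $\cS$ is exact for $\cX$ if and only if no nonzero element of $\Pi(\cX)$ vanishes on $\cS$.
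\end{lemma}

\begin{proof}
For each $k$ choose $t_k$ vectors spanning a complement of $\ker V_{\le k}^T$ in $\ker V_{\le k-1}^T$. Together they are the columns of an invertible matrix $M$, and the associated forms \eqref{eq:least} are a basis of $\Pi(\cX)$. For such a vector $c$ and its form $\pi$, Taylor's formula gives
\[
\sum_ic_i\varphi_l(\epsilon x_i)=\epsilon^k\big(\pi(\partial)\varphi_l(0)+O(\epsilon)\big).
\]
Thus $U_\epsilon=[\varphi_l(\epsilon x_i)]$ satisfies $U_\epsilon M=(B+O(\epsilon))E_\epsilon$. Here $B$ is the matrix of the map in the statement, and $E_\epsilon$ is diagonal with $t_k$ entries equal to $\epsilon^k$. The kernel matrix has the eigenvalues of $U_\epsilon^*U_\epsilon$.

If $B$ is injective, then $\|U_\epsilon Mv\|\asymp\|E_\epsilon v\|$ uniformly in $v$, and exactness follows from the Courant--Fischer principle. Otherwise $\det U_\epsilon^*U_\epsilon=o(\det E_\epsilon^2)$, which excludes exactness.

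For $\varphi=e^{\imath\langle\omega,\cdot\rangle}$ we have $\pi(\partial)\varphi(0)=\pi(\imath\omega)$. The substitution $\omega\mapsto\imath\omega$ preserves the graded space $\Pi(\cX)\otimes\CC$. Taking real and imaginary parts gives the last assertion.
\end{proof}

\begin{remark}\label{rem:counter}
Let $\cG_N=\{-N,\dots,N\}^d$. Take $d=2$, $\cS=\cG_2$, and seven nodes on the first coordinate axis. The condition of \cite[Lemma 4.2]{DB} reads $\rank V_{\le6}(\cS)\ge7$, and it holds. But the frequencies have only five distinct first coordinates, so $D_\epsilon(\cX,\cS)$ has rank at most five. This contradicts Lemmas 4.2 and 4.5 and Theorem 4.14 of \cite{DB}. The faulty step infers that a compression of a positive semidefinite matrix to an $n$-dimensional subspace is invertible because the matrix has rank at least $n$. The example does not affect Theorem 3.1 or the large-grid results of that paper.
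\end{remark}

\subsection{Lower sets and the uniform grid}

For comparison we record what the sampling sets considered in \cite{DB} can achieve. A finite set $\Lambda\subset\ZZ_+^d$ is a \emph{lower set} if $\alpha\in\Lambda$ and $0\le\beta\le\alpha$ imply $\beta\in\Lambda$. The following is a variant of Sauer's description of monomial universal interpolation sets \cite{Sauer}.

\begin{proposition}\label{prop:lowerset}
A translate of a lower set $\Lambda$ is $n$-universal if and only if $\Lambda$ contains the hyperbolic cross $\Gamma_n=\{\alpha\in\ZZ_+^d:\prod_l(\alpha_l+1)\le n\}$. In particular, $\cG_N$ is $n$-universal if and only if $2N+1\ge n$.
\end{proposition}

\begin{proof}
Least spaces are translation invariant, so we may consider $\Lambda$ itself. Let $0\ne\pi\in\Pi(\cX)$ have leading monomial $\omega^\alpha$ in a graded monomial order. The derivatives $\partial^\beta\pi$ with $\beta\le\alpha$ are linearly independent, so $\alpha\in\Gamma_n$. The forward difference of $\pi$ of order $\alpha$ is a nonzero constant. Hence $\pi$ cannot vanish on the box $\{\beta\in\ZZ_+^d:\beta\le\alpha\}\subset\Gamma_n$.

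Conversely, let $\alpha\in\Gamma_n\setminus\Lambda$, and let $\cX$ contain this box. Using the weights of the same forward difference in \eqref{eq:least} gives $\omega^\alpha\in\Pi(\cX)$. By differentiation, $\Pi(\cX)$ contains $\prod_l\binom{\omega_l}{\alpha_l}$, which vanishes on $\Lambda$.
\end{proof}

So uniform grids need at least $n^d$ frequencies, and lower sets need $\asymp n\log^{d-1}n$.

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:realize}
Fix $d\ge2$ and $q\in\{1,2\}$. There are integers
\[
n_m\le p_m-\big(C_{d,q}-o(1)\big)\,m^{d-1/2}\qquad(m\to\infty)
\]
with the following property. Every $\pi\in\cP_m$ whose monomials all have degree congruent to $m$ modulo $q$ belongs to $\Pi(\cX)$ for some $\cX\subset\RR^d$ with $\#\cX\le n_m$.
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\cS$ be $n$-universal, and symmetric if $q=2$. Put $s=\#\cS\ge n$ and define $m$ by $p_{m-1}\le s<p_m$. Some nonzero $\pi\in\cP_m$ vanishes on $\cS$. If $q=2$, its even and odd parts also vanish on $\cS$, and we replace $\pi$ by a nonzero one of them.

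By Theorem~\ref{thm:realize}, $\pi$ lies in the least space of at most $\max(n_m,n_{m-1})$ nodes. If this number were at most $n$, we could add nodes and contradict Lemma~\ref{lem:criterion}. Hence
\[
n<\max(n_m,n_{m-1})\le s+h_m-\big(C_{d,q}-o(1)\big)m^{d-1/2}.
\]
Here $h_m=O(m^{d-1})$, and $p_m>n$ gives $m\ge(1-o(1))(d!\,n)^{1/d}$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:realize}.

\subsection{Regular zeros of moment maps}

By \eqref{eq:least}, we must solve several moment problems on a common set of real nodes.

\begin{definition}
A \emph{system} $\bA=(A_j)_j$ is a finite family of finite subsets of $\ZZ^d$, called its \emph{layers}. Its \emph{moment map} with $r$ nodes is
\[
F_{\bA}(x,c)=\Big(\sum_{i=1}^rc_{j,i}\,x_i^\alpha\Big)_{j,\ \alpha\in A_j},\qquad x_i\in(\RR\setminus\{0\})^d,\quad c_j\in\RR^r .
\]
The nodes need not be distinct. A point $(x,c)$ is \emph{regular} if the differential of $F_{\bA}$ is surjective there. We denote by $\nu(\bA)$ the least $r$ for which $F_{\bA}$ has a regular zero.
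\end{definition}

If $F_{\bA}$ has a regular zero, its image contains a neighbourhood of $0$. Since it is linear in $c$, it is then surjective. We apply this to the system
\[
\bA^{(m)}:\qquad A_j=\{\alpha\in\ZZ_+^d:|\alpha|\le m-qj\},\qquad 0\le j\le m/q .
\]
Given $\pi$ as in Theorem~\ref{thm:realize}, prescribe in layer $j$ the moment $0$ for $|\alpha|<m-qj$ and the moment $\partial^\alpha\pi(0)$ for $|\alpha|=m-qj$. After repeated nodes are merged, \eqref{eq:least} shows that each homogeneous component of $\pi$ lies in the least space of the nodes. So we may take $n_m=\nu(\bA^{(m)})$, and it remains to prove
\begin{equation}\label{eq:goal}
\nu(\bA^{(m)})\le p_m-\big(C_{d,q}-o(1)\big)m^{d-1/2}.
\end{equation}

We use two standard facts. First, by the implicit function theorem, a regular zero survives a small smooth perturbation of the map. Second, regularity has a dual description, as in Terracini's lemma. The point $(x,c)$ is regular if and only if the conditions
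\begin{equation}\label{eq:terracini}
f_j(x_i)=0\quad\text{for all }i,j,\qquad\qquad\sum_jc_{j,i}\nabla f_j(x_i)=0\quad\text{for all }i,
\end{equation}
imposed on Laurent polynomials $f_j$ with exponents in $A_j$, force all $f_j$ to vanish.

The degenerations below follow the ideas of Viro's patchworking and of Draisma's tropical approach to secant dimensions \cite{Draisma}. Here they must produce a zero of the map as well as a surjective differential.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item[(a)] We have $\nu(\bA)\le\max_j\#A_j$. The number $\nu(\bA)$ does not increase when layers are replaced by subsets. It does not change when each layer is translated by an integer vector of its own.
\item[(b)] Fix a coordinate $l$ and numbers $\theta_j\in\ZZ+\frac12$. Let $A_j^-$ and $A_j^+$ be the parts of $A_j$ where $\alpha_l<\theta_j$ and $\alpha_l>\theta_j$. Then $\nu(\bA)\le\nu(\bA^-)+\nu(\bA^+)$.
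\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\max_j\#A_j$ generic nodes and $c=0$. The first condition in \eqref{eq:terracini} already forces $f_j=0$. The assertion on subsets is immediate. A translation of $A_j$ by $\beta_j$ is undone by the change of variables $c_{j,i}\mapsto c_{j,i}x_i^{-\beta_j}$.

(b) Take two groups of $\nu(\bA^-)$ and $\nu(\bA^+)$ nodes, with moments $F^-_{j,\alpha}$ and $F^+_{j,\alpha}$. Let $\tau>0$. In the second group, multiply the $l$-th coordinates by $\tau^{-2}$ and the weights of layer $j$ by $\tau^{2\theta_j}$. The total moment becomes
\[
F^-_{j,\alpha}+\tau^{2(\theta_j-\alpha_l)}F^+_{j,\alpha}.
\]
Divide it by $\tau^{2(\theta_j-\alpha_l)}$ when $\alpha\in A_j^+$. The resulting map is polynomial in $\tau$ and equals $F_{\bA^-}\times F_{\bA^+}$ at $\tau=0$. It therefore has a regular zero for small $\tau>0$.
\end{proof}

\subsection{Boxes and prisms}

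We first construct regular points, which need not be zeros.

\begin{lemma}\label{lem:box}
Let $B_j=[L_{j,1}]\times\dots\times[L_{j,e}]$ with $L_{j,l}\ge0$. Let $r$ and $g_j$ be nonnegative integers with
\[
r+e\,g_j\ge\#B_j,\qquad g_j\le\prod_l\lfloor L_{j,l}/2\rfloor,\qquad\sum_jg_j\le r .
\]
Fix disjoint sets $J_j\subset\{1,\dots,r\}$ with $\#J_j=g_j$. For generic $y_1,\dots,y_r\in\RR^e$ and every $j$, the only polynomial with exponents in $B_j$ that vanishes at all $y_i$, and whose gradient vanishes at $y_i$ for $i\in J_j$, is zero. In particular, the system $(B_j)$ has a regular point with $r$ nodes.
\end{lemma}

\begin{proof}
By tensor product Hermite interpolation, values and gradients can be prescribed freely on a grid with $\lfloor L_{j,l}/2\rfloor$ points in direction $l$. So $g_j$ generic points impose $(e+1)g_j$ independent conditions. Vanishing at each further generic point lowers the dimension by one, until it reaches zero. The first claim follows because $(e+1)g_j+(r-g_j)\ge\#B_j$. For the second, let $c_j$ be the indicator vector of $J_j$ and use \eqref{eq:terracini}.
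\end{proof}

The next lemma turns a regular point in dimension $d-1$ into a regular zero in dimension $d$. It stacks copies of the nodes so that each copy cancels the preceding one. In part (b), the last coordinates of the nodes are used to solve additional equations.

\begin{lemma}\label{lem:prism}
Let $(B_j)$ be a system in $\ZZ^{d-1}$, and let $H\ge1$ and $H_j\ge0$ be integers. Then
\[
\nu\big((B_j\times[H_j])_j\big)\le(H+1)\,r
\]
under either of the following assumptions.
\begin{enumerate}
\item[(a)] The system $(B_j)$ has a regular point $(y,c)$ with $r$ nodes, and $H_j\le H$ for all $j$.
\item[(b)] We have $\sum_j(H_j-H)_+\le H$. The system $(B_j)$, with one more layer $B_*\supset\bigcup_jB_j$, has a regular point $(y,c,\rho)$ with $r$ nodes. The weight vector $\rho$ of the new layer has no zero entry, and $\sum_i\rho_iy_i^\alpha=0$ for all $\alpha\in B_*$.
\end{enumerate}
\end{lemma}

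\begin{proof}
Assign to each $a\in\{1,\dots,H\}$ at most one layer $j(a)$, so that layer $j$ is used exactly $(H_j-H)_+$ times. Nothing is assigned to $a=0$, and in case (a) nothing is assigned at all. Put $b_{j,0}=-1$ and, for $0\le a\le H$,
\[
b_{j,a+1}=\begin{cases}b_{j,a}+2&\text{if }j=j(a),\\ b_{j,a}+1&\text{otherwise.}\end{cases}
\]
Then $b_{j,1}=0$ and $b_{j,H+1}\ge H_j$. So it suffices to treat the layers $B_j\times[b_{j,H+1}]$.

\emph{The limiting equations.} We use blocks $a=0,\dots,H$ of $r$ nodes each. Block $a$ has variables $y^a_i\in(\RR\setminus\{0\})^{d-1}$, $u^a_i\ne0$ and $c^a_{j,i}\in\RR$. For $\tau>0$ its nodes and weights are
\[
(y_i^a,\ \tau^{-a}u_i^a)\qquad\text{and}\qquad\tau^{\sigma_{j,a}}\,c^a_{j,i}\,(u_i^a)^{-b_{j,a}},\qquad\text{where }\sigma_{j,a}=b_{j,1}+\dots+b_{j,a}.
\]
This is an invertible change of variables. Block $a$ contributes to the moment $(\alpha,b)$ of layer $j$ the amount
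\[
\tau^{\sigma_{j,a}-ab}\sum_ic^a_{j,i}\,(u_i^a)^{b-b_{j,a}}\,(y_i^a)^\alpha .
\]
From block $a-1$ to block $a$, the exponent of $\tau$ changes by $b_{j,a}-b$, which is strictly increasing in $a$. Each $b\in[b_{j,H+1}]$ falls under one of two cases, for some $1\le a\le H$. If $b=b_{j,a}$, the exponent is least exactly at blocks $a-1$ and $a$. If $j=j(a)$ and $b=b_{j,a}+1$, it is least only at block $a$.

Divide each moment by its lowest power of $\tau$ and set $\tau=0$. For $1\le a\le H$ we obtain the equations
\begin{align}
\sum_ic^a_{j,i}(y_i^a)^\alpha+\sum_ic^{a-1}_{j,i}(u_i^{a-1})^{b_{j,a}-b_{j,a-1}}(y_i^{a-1})^\alpha&=0&&(\text{all }j,\ \alpha\in B_j),\label{eq:chain1}\\
\sum_ic^a_{j(a),i}\,u_i^a\,(y_i^a)^\alpha&=0&&(\alpha\in B_{j(a)}).\label{eq:chain2}
\end{align}
Equation \eqref{eq:chain2} is present only if $j(a)$ is defined. It suffices to find a solution of these equations at which their differential is surjective.

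\emph{A solution.} Operations on vectors are taken entrywise. Start from a family $c^0=(c_j^0)$ without zero entries. Set $y^a=y$ and
\[
u^a=\begin{cases}\rho/c^a_{j(a)}&\text{if $j(a)$ is defined},\\ 1&\text{otherwise},\end{cases}\qquad\qquad c_j^{a+1}=-c_j^a\,(u^a)^{b_{j,a+1}-b_{j,a}} .
\]
Then \eqref{eq:chain1} and \eqref{eq:chain2} hold.

The map $c^a\mapsto c^{a+1}$ is a homeomorphism of the set of families without zero entries. Indeed, it is either a change of sign, or it sends $c_{j(a)}$ to $-\rho^2/c_{j(a)}$ and every other $c_j$ to $-\rho c_j/c_{j(a)}$. The families $c$ for which $(y,c)$, respectively $(y,c,\rho)$, is regular form a nonempty Zariski open set, which is open and dense. We can therefore choose $c^0$ so that all $c^a$ lie in this set.

\emph{Surjectivity.} The equations with index $a$ involve only blocks $a-1$ and $a$. So it suffices that their differential with respect to block $a$ be surjective. If $j(a)$ is defined, use $c^a_{j(a)}u^a$ as a variable in place of $u^a$. As functions of block $a$, the left sides are then, up to additive constants, distinct components of the moment map in the hypothesis. They are evaluated at a regular point of that map, which finishes the proof.
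\end{proof}

\subsection{The plane}

\begin{proof}[Proof of \eqref{eq:goal} for $d=2$]
For an integer $D\ge1$ put
\[
z=z(D)=\big(\lfloor\sqrt{2qD}\rfloor-2q\big)_+,\qquad r=D-z,\qquad g_j=(z-qj)_+ .
\]
Then $\sum_jg_j\le z+z^2/(2q)\le r$ and $r+g_j\ge D-qj$. If $g_j>0$, then $D-qj=r+g_j\ge2g_j$. Lemmas~\ref{lem:box} and~\ref{lem:prism}(a) therefore give
\begin{equation}\label{eq:rect}
\nu\big(([D-qj]\times[H])_j\big)\le(H+1)(D-z)\le HD-\big(Hz(D)-D\big).
\end{equation}

Let $H=\lfloor m^{3/4}\rfloor$ and $D_l=m+1-(l+1)H$. For each $l\ge0$ with $D_l\ge1$, cut the strip $lH\le\alpha_2<(l+1)H$ out of $\bA^{(m)}$. Then cut layer $j$ of this strip at $\alpha_1=D_l-qj-\frac12$. The left part is a translate of the system in \eqref{eq:rect} with $D=D_l$. In the right part, layer $j$ translated by $(qj,0)$ is contained in layer $0$. In the part above all the strips, every layer is also contained in layer $0$.

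The zeroth layers of all these parts partition $A_0$. Lemma~\ref{lem:cut} now yields
\[
\nu(\bA^{(m)})\le p_m-\sum_l\big(Hz(D_l)-D_l\big)=p_m-\sqrt{2q}\int_0^m\sqrt t\,dt+O\big(H\sqrt m+m^2/H\big).
\]
The integral is $\frac23m^{3/2}$ and the error is $O(m^{5/4})$.
\end{proof}

\subsection{Dimension three and higher}

Here we cut $\bA^{(m)}$ into cubes that shrink from layer to layer at the same rate as the simplices. Put
\[
L=\lfloor m^{3/4}\rfloor,\qquad L_j=L-\Big\lfloor\frac{qjL}{m+1}\Big\rfloor\ge1\qquad(0\le j\le m/q).
\]

\begin{lemma}\label{lem:cube}
Fix $d\ge3$ and $0<\eta<1$. As $m\to\infty$,
\[
\nu\big(([L_j]^d)_j\big)\le L^d\Big(1-(1-\eta-o(1))\,d\sqrt{2q/m}\Big).
\]
\end{lemma}

\begin{proof}
Put
\[
e=d-1\ge2,\qquad z=\big\lfloor(1-\eta)L\sqrt{2q/m}\big\rfloor,\qquad H=L-z,\qquad w=ez+1 .
\]
Both $z$ and $w$ are of order $m^{1/4}$. Since $L_j-H\le z+1-qjL/(m+1)$,
\begin{equation}\label{eq:budget}
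\sum_j(L_j-H)_+\le z+1+\frac{(z+1)^2(m+1)}{2qL}=\big((1-\eta)^2+o(1)\big)L .
\end{equation}
This is at most $H$ for large $m$. We shall apply Lemma~\ref{lem:prism}(b) with $B_j=[L_j]^e$, $B_*=[L]^e$ and $H_j=L_j$.

\emph{The nodes.} Put
\[
r''=(H-w)H^{e-1},\qquad B_j''=[(L_j-w)_+]\times[L_j]^{e-1},\qquad g_j=L^{e-1}(L_j-H)_+ .
\]
These satisfy the three assumptions of Lemma~\ref{lem:box} for large $m$. First, $\#B_j''\le r''+eg_j$ by the mean value theorem. Second, $g_j=o(L^e)$, and all sides of $B_j''$ are $(1-o(1))L$ when $g_j>0$. Third, $\sum_jg_j\le r''$ by \eqref{eq:budget}.

Let $Y''$ be a generic set of $r''$ points, and let $J_j\subset Y''$ be the subsets from that lemma. We have
\[
r''\ge L^e-(ez+w)L^{e-1}>(L-2w)L^{e-1}.
\]
So we may also assume that no nonzero polynomial with exponents in $B_*''=[L-2w]\times[L]^{e-1}$ vanishes at $r''-1$ points of $Y''$. Finally, we may assume that $\chi(y)=\prod_{k=1}^w(y_1-k)$ has no zero on $Y''$. In this proof $y_1,y_2$ denote coordinates of $y\in\RR^e$.

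Our node set is $Y=Y'\cup Y''$, where
\[
Y'=\{1,\dots,w\}\times\{1,\dots,L+1\}^{e-1}.
\]
Let $c_j$ be the indicator vector of $J_j$. Let $\rho^0(y)=(-1)^{y_2}\binom{L}{y_2-1}$ on $Y'$, and $\rho^0=0$ on $Y''$. This is a sum of $L$-th differences in the variable $y_2$, so all its moments in $B_*$ vanish. This step uses $e\ge2$.

\emph{Regularity.} Suppose that $f_j$ and $f_*$ satisfy \eqref{eq:terracini} at $(Y,c,\rho^0)$. The weight vectors have disjoint supports, so $\nabla f_j=0$ on $J_j$ and $\nabla f_*=0$ on $Y'$.

A polynomial with exponents in $B_*$ that vanishes on $Y'$ vanishes on the hyperplanes $y_1=1,\dots,w$. Applying this to $f_j$, $f_*$ and $\partial_1f_*$, we get
\[
f_j=\chi\tilde f_j,\qquad f_*=\chi^2\tilde f_*,
\]
where $\tilde f_j$ and $\tilde f_*$ have exponents in $B_j''$ and $B_*''$. Both quotients vanish on $Y''$, and $\nabla\tilde f_j=0$ on $J_j$. By the choice of $Y''$ they are zero. So $(Y,c,\rho^0)$ is regular.

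\emph{Removing the zero entries of $\rho^0$.} Let $F_*(Y,\rho)$ be the moment map of the layer $B_*$ alone. Its zero set is a manifold near $(Y,\rho^0)$. The proof that $f_*=0$ still works if the condition at any one point $y\in Y''$ is omitted. This means that $dF_*$ stays surjective when the weight $\rho(y)$ is held fixed. Hence $\ker dF_*$ contains a vector whose $\rho(y)$-component is nonzero.

A generic vector of $\ker dF_*$ has this property for all $y\in Y''$ at once. Move slightly along a curve in the zero set with this tangent vector. We reach a zero of $F_*$ at which no entry of $\rho$ vanishes. Regularity of the whole system is an open condition, so it is preserved.

\emph{The count.} We have $\#Y=H^e+w\big((L+1)^{e-1}-H^{e-1}\big)=H^e+O(z^2L^{e-2})$. Lemma~\ref{lem:prism}(b) gives the bound
\[
(H+1)\,\#Y=L^d\Big(1-\frac{dz}{L}+O\Big(\frac1L+\frac{z^2}{L^2}\Big)\Big).
\]
The error inside the parentheses is $o(m^{-1/2})$, as required.
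\end{proof}

\begin{proof}[Proof of \eqref{eq:goal} for $d\ge3$]
Cut layer $j$ of $\bA^{(m)}$ at $\alpha_l=kL_j-\frac12$, for all coordinates $l$ and all $1\le k\le m$. The parts are indexed by $\lambda\in\{0,\dots,m\}^d$. After translation by $-L_j\lambda$, layer $j$ of part $\lambda$ is
\[
\{\alpha\in[L_j]^d:\ |\alpha|\le m-qj-|\lambda|L_j\}.
\]
If $|\lambda|L\ge m+1$, then $|\lambda|L_j\ge m+1-qj$ and all layers are empty. If $|\lambda|L\le m$, then $|\lambda|(L-L_j)\le qj$, so every layer is contained in layer $0$. By Lemma~\ref{lem:cut}(a), the value of $\nu$ on each part is at most the size of its zeroth layer. These sizes add up to $p_m$.

On the parts whose zeroth layer is the full cube $[L]^d$, we use Lemma~\ref{lem:cube} instead. These cubes cover all $\alpha\in\ZZ_+^d$ with $|\alpha|\le m-dL$, so their total size is $(1-o(1))p_m$. By Lemma~\ref{lem:cut}(b),
\[
\nu(\bA^{(m)})\le p_m-(1-\eta-o(1))\,d\,p_m\sqrt{2q/m}.
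\]
Since $dp_m\sim m^d/(d-1)!$ and $\eta$ is arbitrary, \eqref{eq:goal} follows. This completes the proof of Theorem~\ref{thm:realize}.
\end{proof}

\section{The upper bound}\label{sec:upper}

Let $\Theta$ be the set of $k\in[n]$ in one residue class modulo $q$, and put
\[
\cU_\Theta=\bigcup_{\#\cX=n}\ \bigoplus_{k\in\Theta}\Pi_k(\cX)\ \subset\ \cP_{n-1}.
\]
By \eqref{eq:least}, this set is semialgebraic and closed under scalar multiplication.

\begin{theorem}\label{thm:dim}
Fix $d\ge2$ and $q\in\{1,2\}$. For each residue class, as $n\to\infty$,
\[
q\dim\cU_\Theta\le n+\big(C_{d,q}+o(1)\big)(d!\,n)^{1-\frac1{2d}} .
\]
\end{theorem}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let $u=\max_\Theta\dim\cU_\Theta$. By Lemma~\ref{lem:generic}, no nonzero element of any $\cU_\Theta$ vanishes at $u$ generic points $\omega_1,\dots,\omega_u$. For $q=1$, Lemma~\ref{lem:criterion} shows that $\{\omega_i\}$ is $n$-universal.

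For $q=2$, suppose that $\pi\in\Pi(\cX)$ vanishes on $\{\pm\omega_i\}$. Its even and odd parts lie in the two sets $\cU_\Theta$ and vanish at all $\omega_i$, so $\pi=0$. Hence $\{\pm\omega_i\}$ is $n$-universal.

In both cases $s_q(n,d)\le qu$, and Theorem~\ref{thm:dim} matches the lower bound. Finally, no proper algebraic subset of $(\RR^d)^u$ contains $(\ZZ^d)^u$.
\end{proof}

\subsection{Dimension three and higher}

The idea is that the dimension in excess of $n/q$ is bounded by the size of one graded piece of a module of total dimension at most $dn$. The neighbouring pieces cannot be much smaller, so this piece cannot be large.

\begin{proof}[Proof of Theorem~\ref{thm:dim} for $d\ge3$]
Let $m$ be least with $p_m\ge n$, so that $m\sim(d!\,n)^{1/d}$.

\emph{Step 1: the tangent space.} Let $Z$ be the set of tuples of distinct nodes $x_1,\dots,x_n$ and vectors $c_k\in\ker V^T_{\le k-1}$, $k\in\Theta$. Summing the forms \eqref{eq:least} defines a polynomial map $\Phi$ from $Z$ onto $\cU_\Theta$. Partition $Z$ into finitely many smooth semialgebraic manifolds. It suffices to bound the rank of $d\Phi$ at an arbitrary point of one of them. Fix such a point.

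Let $I\subset R$ be the ideal of polynomials vanishing at the nodes. Let $I'\subset I$ be the ideal of those whose gradient vanishes there too. Put $I_k=I\cap\cP_k$ and $I_k'=I'\cap\cP_k$. For $j\in\ZZ$ define
\[
E_j=\bigoplus_{k\in\Theta}I_{k+j},\qquad T(f)=\Big(\sum_{k\in\Theta}c_{k,i}\nabla f_k(x_i)\Big)_{i=1}^n\in(\RR^d)^n,\qquad Q_j=T(E_j)/T(E_{j-1}).
\]

Let $(v,\dot c)$ be a tangent vector. Its image under $d\Phi$ is determined by the functionals
\[
\psi_k(f)=\sum_i\dot c_{k,i}f(x_i)+\sum_ic_{k,i}\langle v_i,\nabla f(x_i)\rangle,\qquad f\in\cP_k,\quad k\in\Theta .
\]
Differentiating the equations of $Z$ shows that $\psi_k$ vanishes on $\cP_{k-1}$. For $f\in E_0$ we have $\sum_k\psi_k(f_k)=\langle v,T(f)\rangle$, and this is zero for $f\in E_{-1}$. So the restriction of $(\psi_k)$ to $E_0$ factors through $Q_0$. If that restriction is zero, then $\psi_k$ is a functional on $\cP_k/(\cP_{k-1}+I_k)$, which has dimension $t_k$. Therefore
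\begin{equation}\label{eq:rank}
\rank d\Phi\le\sum_{k\in\Theta}t_k+\dim Q_0 .
\end{equation}

\emph{Step 2: graded modules.} Define graded $R$-modules $G$, $G'$ and $C$ by
\[
G_k=\cP_k/(\cP_{k-1}+I_k),\qquad G_k'=\cP_k/(\cP_{k-1}+I'_k),\qquad C_k=I_k/(I_{k-1}+I_k').
\]
They form an exact sequence $0\to C\to G'\to G\to0$. Both $G$ and $G'$ are graded quotients of $R$, of dimensions $n$ and $(d+1)n$.

Elements of $I$ vanish at the nodes, so $T(gf)_i=g(x_i)T(f)_i$ for $g\in R$. Hence $Q=\bigoplus_jQ_j$ is a graded $R$-module, and
\begin{equation}\label{eq:total}
\sum_j\dim Q_j\le dn .
\end{equation}
The map $T$ vanishes on tuples from $I'$. It therefore induces surjections $\bigoplus_{k\in\Theta}C_{k+j}\to Q_j$ that are compatible with multiplication by forms.

Choose a generic linear form $\ell$, and then a generic linear form $\ell'$. Put $\bar G'=G'/\ell G'$. Lemma~\ref{lem:green}(b), used in $d$ variables and then in $d-1\ge2$ variables, gives
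\[
\dim G/\ell G\le h_m,\qquad\dim\bar G'=O(m^{d-1}),\qquad\dim\bar G'/\ell'\bar G'=O(m^{d-2}).
\]
Multiplication by $\ell$ maps the even part of $G$ to the odd part and conversely, with cokernels of dimension at most $h_m$. So the dimensions of the two parts differ by at most $h_m$. For both values of $q$ we get
\begin{equation}\label{eq:parity}
\sum_{k\in\Theta}t_k\le n/q+h_m .
\end{equation}

Let $r=\lfloor m^{3/4}\rfloor$, $\hat C=C/(\ell C+\ell'^{\,r}C)$ and $\kappa=\dim\hat C\ge1$. We claim that
\begin{equation}\label{eq:kappa}
\kappa\le h_m+O(rm^{d-2})=(1+o(1))\,h_m .
\end{equation}
Recall that the kernel and cokernel of an endomorphism of a finite-dimensional space have equal dimensions. By the snake lemma, the kernel of $C/\ell C\to\bar G'$ has dimension at most $\dim\ker(\ell|_G)\le h_m$. The image $\bar C$ of this map is a submodule of $\bar G'$, so
\[
\dim\bar C/\ell'^{\,r}\bar C=\dim\ker(\ell'^{\,r}|_{\bar C})\le r\dim\ker(\ell'|_{\bar G'})=O(rm^{d-2}).
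\]
Adding the two estimates proves \eqref{eq:kappa}.

\emph{Step 3: the size of $Q_0$.} Put $\kappa_j=\sum_{k\in\Theta}\dim\hat C_{k+j}$. Any $q$ consecutive numbers $\kappa_j$ add up to at most $\kappa$. The surjections of Step 2 show that
\[
\dim Q_j/(\ell Q_{j-1}+\cH_rQ_{j-r})\le\kappa_j .
\]
The space $(\ell Q_{j-1}+\cH_rQ_{j-r})/\ell Q_{j-1}$ is a quotient of $\cH_rQ_{j-r}/\ell\cH_{r-1}Q_{j-r}$. By Lemma~\ref{lem:green}(a), its dimension is at most $(d/r)\dim Q_j$. Consequently
\[
\dim Q_j-\dim Q_{j-1}\le\dim Q_j/\ell Q_{j-1}\le\kappa_j+\frac dr\dim Q_j .
\]
Sum this over $-i<j\le0$ and use \eqref{eq:total}. With $\xi=(\dim Q_0-\kappa-d^2n/r)_+$, we obtain
\[
\dim Q_{-i}\ge(\xi-i\kappa/q)_+\qquad(i\ge0).
\]
The sum of the right side over $i\ge0$ is at least $q\xi^2/(2\kappa)$. A second use of \eqref{eq:total} gives $\xi\le\sqrt{2dn\kappa/q}$.

Now $dn\sim m^d/(d-1)!$ and $h_m\sim m^{d-1}/(d-1)!$, while $\kappa+n/r=o(m^{d-1/2})$. By \eqref{eq:kappa},
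\[
q\dim Q_0\le\frac{\sqrt{2q}+o(1)}{(d-1)!}\,m^{d-1/2}.
\]
All error terms depend only on $n$ and $d$. Together with \eqref{eq:rank} and \eqref{eq:parity}, this proves the theorem for $d\ge3$.
\end{proof}

\subsection{The plane}

In two variables we use the known dimension of the family of graded ideals with a given Hilbert function.

\begin{theorem}[Iarrobino \cite{Iar}; see {\cite[(1.1), (1.2) and Proposition 3.15]{IY}}]\label{thm:iarrobino}
Let $(w_k)$ be the Hilbert function of a nonzero finite-dimensional graded quotient of $\CC[x_1,x_2]$, and put $\delta_k=w_{k-1}-w_k$. There is $a\ge1$ such that $w_k=k+1$ for $0\le k<a$ and $\delta_k\ge0$ for $k\ge a$. The graded ideals whose quotient has this Hilbert function form a projective variety of dimension $\sum_{k\ge a}(\delta_k+1)\delta_{k+1}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dim} for $d=2$]
Let $0\ne\pi\in\cU_\Theta$, with homogeneous components $\pi_k$. Let $W=\bigoplus_kW_k$ be spanned by the $\pi_k$ and all their derivatives, and put $w_k=\dim W_k$. Since $W$ lies in a least space, $\sum_kw_k\le n$.

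The annihilator of $W$ under the pairing $(f,g)\mapsto f(\partial)g(0)$ is a graded ideal. It determines $W$, and its quotient has Hilbert function $(w_k)$. In the notation of Theorem~\ref{thm:iarrobino},
\[
\sum_{k\ge a}\delta_k=a,\qquad a(a+1)/2\le n .
\]
The sequence $(w_k)$ is unimodal with maximum $a$. So its sums over even and odd $k$ differ by at most $a$, and $\sum_{k\in\Theta}w_k\le n/q+a$.

To specify $\pi$, it suffices to specify $W$ and an element of $\bigoplus_{k\in\Theta}W_k$. By Theorem~\ref{thm:iarrobino}, the polynomials $\pi$ with a given sequence $(w_k)$ thus form a set of dimension at most
\begin{equation}\label{eq:planar}
\frac nq+a+\sum_{k\ge a}(\delta_k+1)\delta_{k+1}\le\frac nq+2a+\sum_{k\ge a}\delta_k^2 .
\end{equation}

For $k\ge1$ we have $W_{k-1}=\partial_1W_k+\partial_2W_k+\RR\pi_{k-1}$. The kernel of $(f,g)\mapsto\partial_1f+\partial_2g$ on $W_k\oplus W_k$ contains the pairs $(\partial_2\phi,-\partial_1\phi)$ with $\phi\in W_{k+1}$. These pairs form a space of dimension $w_{k+1}$. Therefore $\dim(\partial_1W_k+\partial_2W_k)\le2w_k-w_{k+1}$, and
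\begin{equation}\label{eq:steps}
\delta_k\le\begin{cases}\delta_{k+1}+1&\text{if }k-1\in\Theta,\\ \delta_{k+1}&\text{otherwise.}\end{cases}
\end{equation}

Let $M=\max_{k\ge a}\delta_k\le a$. We claim that each integer $v$ with $1\le v<M$ occurs at least $q$ times among the $\delta_k$, $k\ge a$. Let $k$ be the largest index with $\delta_k>v$. Then \eqref{eq:steps} forces $\delta_{k+1}=v$ and $k-1\in\Theta$. If $q=2$, it follows that $k\notin\Theta$, so $v=\delta_{k+1}\le\delta_{k+2}\le v$. This proves the claim.

It follows that
\[
\sum_{k\ge a}\delta_k^2=Ma-\sum_{k\ge a}\delta_k(M-\delta_k)\le Ma-\frac{q(M^3-M)}6\le\frac23\sqrt{\frac2q}\;a^{3/2}+\frac{qa}6 .
\]
In the last step we maximized $Ma-qM^3/6$ over $M\ge0$. There are finitely many sequences $(w_k)$, and $a\le\sqrt{2n}$. So \eqref{eq:planar} gives
\[
q\dim\cU_\Theta\le n+\tfrac23\sqrt{2q}\,(2n)^{3/4}+O(\sqrt n).\qedhere
\]
\end{proof}

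\section{Other kernels and dependence on the shape}\label{sec:other}

Replacing the exponentials by other smooth real features does not improve the second-order term.

\begin{corollary}\label{cor:kernels}
Fix $d\ge2$. Let $s$ be the least number of real functions $\varphi_1,\dots,\varphi_s$, smooth near $0\in\RR^d$, such that $\sum_l\varphi_l(x)\varphi_l(y)$ is exact for every set of $n$ distinct nodes. Then, as $n\to\infty$,
\[
s=n+(C_{d,1}+o(1))(d!\,n)^{1-\frac1{2d}}.
\]
\end{corollary}

\begin{proof}
If $s<p_m$, some nonzero $\pi\in\cP_m$ satisfies $\pi(\partial)\varphi_l(0)=0$ for all $l$. The lower bound then follows from Theorem~\ref{thm:realize} and Lemma~\ref{lem:criterion}, as at the start of Section~\ref{sec:lower}. For the upper bound, take the functions $e^{\langle\omega,x\rangle}$ with $\omega$ in a smallest $n$-universal set, and apply Lemma~\ref{lem:criterion}.
\end{proof}

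\begin{remark}\label{rem:nonuniform}
Let $\beta(n)$ be the number of ones in the binary expansion of $n$. Cohen and Handel \cite{CH} proved that if a continuous map $\RR^2\to\RR^s$ sends every $n$ distinct points to linearly independent vectors, then $s\ge2n-\beta(n)$. The Dirichlet kernel of a symmetric set $\cS$ has $\#\cS$ real features. So if $d\ge2$ and $\#\cS<2n-\beta(n)$, every ball contains $n$ distinct nodes with a singular kernel matrix.

For large $n$ this applies to the symmetric sets of Theorem~\ref{thm:main}. Each fixed shape has exact scaling for small $\epsilon$, but no range of $\epsilon$ works for all shapes in the unit ball.
\end{remark}

\begin{remark}
Our proof gives no useful bound on the magnitude of the integer frequencies in Theorem~\ref{thm:main}. By Proposition~\ref{prop:lowerset}, an $n$-universal subset of $\cG_N$ requires $2N+1\ge n$. We do not know whether \eqref{eq:main} can be attained with $N=O(n)$.
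\end{remark}

\appendix
\section{Auxiliary Lemmas}

The first lemma is the usual generic projection argument; compare \cite[Section 3]{BJJM}.

\begin{lemma}\label{lem:generic}
Let $\cU\subset\cP_{n-1}$ be semialgebraic and closed under scalar multiplication, with $\dim\cU\le u$. For generic $(\omega_1,\dots,\omega_u)\in(\RR^d)^u$, no nonzero element of $\cU$ vanishes at all $\omega_i$.
\end{lemma}

\begin{proof}
The elements of $\cU$ whose coefficient vector has Euclidean norm one form a set of dimension at most $u-1$. Each has a zero set of dimension at most $d-1$. So the tuples $(\pi,\omega_1,\dots,\omega_u)$ with such a $\pi$ and with all $\pi(\omega_i)=0$ form a semialgebraic set of dimension at most $u-1+u(d-1)<ud$. Its projection to $(\RR^d)^u$ lies in a proper algebraic subset.
\end{proof}

The second lemma is a weak form, for modules, of Green's hyperplane restriction theorem \cite{Green}. We include a short proof.

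\begin{lemma}\label{lem:green}
Let $d\ge2$, and let $M$ be a finite-dimensional graded $R$-module. The following hold for a generic linear form $\ell$.
\begin{enumerate}
\item[(a)] For all $j\in\ZZ$ and $r\ge0$,
\[
\dim\big(\cH_rM_j/\ell\cH_{r-1}M_j\big)\le\frac{d-1}{r+d-1}\,\dim\cH_rM_j .
\]
\item[(b)] If $M$ is a graded quotient of $R$ with $\dim M\le p_m$, then $\dim M/\ell M\le h_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only finitely many pairs $(j,r)$ matter. For each of them, the inequality is a lower bound on the rank of a matrix that depends linearly on $\ell$. So it suffices to complexify and to find one complex $\ell$ that satisfies it.

Give $\cH_r$ an inner product invariant under the unitary group $U(d)$, and give $M_j$ any inner product. In $\cH_r\otimes M_j$, let $P$ be the orthogonal projection onto the orthogonal complement of the kernel of the multiplication map. Let $P_\ell$ be the orthogonal projection onto $(\ell\cH_{r-1})^\perp\otimes M_j$. Then $\tr P=\dim\cH_rM_j$. The left side of the inequality is the dimension of the intersection of the ranges of $P$ and $P_\ell$, which is at most $\tr(PP_\ell)$.

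The representation of $U(d)$ on $\cH_r$ is irreducible. By Schur's lemma, the average of $P_\ell$ over unit vectors $\ell$ is the identity multiplied by
\[
1-\frac{h_{r-1}}{h_r}=\frac{d-1}{r+d-1},
\]
where $h_{-1}=0$. Choose an $\ell$ for which $\tr(PP_\ell)$ does not exceed its average.

(b) By (a) with $j=0$,
\[
\dim M/\ell M\le\sum_k\frac{d-1}{k+d-1}\dim M_k .
\]
The coefficients decrease with $k$, while $\dim M_k\le h_k$ and $\sum_k\dim M_k\le\sum_{k\le m}h_k$. So the sum is at most
\[
\sum_{k\le m}\frac{d-1}{k+d-1}\,h_k=\sum_{k\le m}(h_k-h_{k-1})=h_m .\qedhere
\]
\end{proof}

\end{document}
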